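\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Linearized ADMM for Nonconvex Variational Reconstruction:\\ Convergence and a Sharp Rate without Surjectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linearized ADMM of Moeller, Benning, Sch\"onlieb and Cremers for energies $D(d)+h(Kd)$ with a smooth data term $D$ and a convex Lipschitz regularizer $h$. Their convergence theorem requires $D$ to be convex. We remove this assumption and impose no rank condition, error bound or genericity in its place. The unmodified method brings the gradient of the Moreau envelope below $\varepsilon$ in $O(\varepsilon^{-3})$ iterations, with explicit constants that do not depend on the dimension. This order was previously reached with inner loops or added regularization. Exact examples show that it is sharp for constant time steps. For coercive semialgebraic energies and suitably decreasing time steps, the whole sequence converges to a critical point, with a rate for every iterate. Isotropic total variation is covered.
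\end{abstract}

\section{Introduction}
Depth from focus recovers the geometry of a scene from a stack of images by searching for the focal setting at which each pixel has the largest contrast. Moeller, Benning, Sch\"onlieb and Cremers \cite{MBSC} formulated this task as the minimization of a smooth nonconvex data term plus the total variation (TV). They solved it by an alternating direction method of multipliers (ADMM) in which the data term is linearized. Their Theorem~3.1 states that the iterates converge, and it bounds certain Bregman distances and the squared constraint residual by $C/k$. The proof obtains these rates from the summability of the two quantities. The theorem assumes a convex data term, so it does not apply to the model for which the method was designed.

The convex case is well understood through primal-dual splitting \cite{Condat,Vu,CP}. In the nonconvex case, the standard analyses \cite{LiPong,BotNguyen} require the linear operator to be surjective, which the discrete gradient is not. Lin, Yang, Chen and Ma \cite{Lin} recently replaced surjectivity by an error bound at the Karush--Kuhn--Tucker (KKT) points. They obtain convergence and an $O(\varepsilon^{-2})$ bound with fixed parameters, and show that ADMM can fail when the error bound is weakened. Atenas and Solodov \cite{AS} treat much more general functions and prove that cluster points of a primal-dual method with vanishing steps are stationary. We know of no published analysis that gives ADMM the rate below for a nonconvex data term, an arbitrary operator and an arbitrary convex Lipschitz regularizer.

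We make two contributions. The first is a quantitative version of the theorem of \cite{MBSC} that holds without convexity. It shows that nonconvexity costs only $O(\tau^3)$ per iteration, where $\tau$ is the time step. This gives the complexity $O(\varepsilon^{-3})$, which we show to be exact for constant steps. The second is the convergence of the iterates, with last-iterate rates, when the time step decreases. Both rest on a Lyapunov function that never compares the optimal multipliers of neighbouring problems.

\section{The Variational Problem}
\subsection{Energy}
Let $K$ be any linear map between Euclidean spaces. We consider
\begin{equation}\label{eq:energy}
\min_d\; E(d):=D(d)+h(Kd).
\end{equation}
Throughout, $E$ is bounded below, $h$ is convex and $M$-Lipschitz with $M>0$, and $D$ is continuously differentiable with
\begin{equation}\label{eq:curv}
-\ell\|d-v\|^2\le\langle\nabla D(d)-\nabla D(v),d-v\rangle\le L\|d-v\|^2\qquad\text{for all }d,v,
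\end{equation}
where $\ell\ge0$ and $L>0$. The middle term is the symmetric Bregman distance $S_D(d,v)$. The hypothesis of \cite[Theorem 3.1]{MBSC} is the case $\ell=0$, $L=1/(2\tau)$. A point $d$ is \emph{critical} if $0\in\partial E(d)=\nabla D(d)+K^T\partial h(Kd)$.

In depth from focus on $n\times m$ images, $K$ is the discrete gradient, $h=\alpha\|\cdot\|_{2,1}$ and $M=\alpha\sqrt{nm}$. The data term is a sum of univariate polynomials fitted on the range of focal settings. If each is continued outside that range by strictly convex quadratics with matching value and slope, then \eqref{eq:curv} holds and $E$ is coercive and semialgebraic.

\subsection{Stationarity Measure}
Bregman distances of a nonconvex function can be negative, so we need another measure of progress. Fix $\mu>0$ with $\mu\ell\le1/4$. As in \cite{DP,DD}, we use the norm of the gradient of the Moreau envelope,
\[
\G(d)=\frac1\mu\|d-\prox_{\mu E}(d)\|,\qquad \prox_{\mu E}(d)=\arg\min_c\;E(c)+\frac1{2\mu}\|c-d\|^2 .
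\]
It vanishes exactly at the critical points. If $\G(d)\le\varepsilon$, then $d$ is within $\mu\varepsilon$ of a point at which $E$ has a subgradient of norm at most $\varepsilon$.

For the rates we also use the \L ojasiewicz inequality \cite[Theorem 3.1]{BDL}. If $E$ is continuous and semialgebraic and $\bar d$ is critical, there are $\theta\in[1/2,1)$ and $C>0$ such that
\begin{equation}\label{eq:loj}
|E(d)-E(\bar d)|^\theta\le C\dist(0,\partial E(d))\qquad\text{for all $d$ near $\bar d$.}
\end{equation}
A finite covering shows that $E$ takes finitely many values on a compact set of critical points, and that one exponent $\theta$ serves for the whole set.

\section{Numerical Minimization}
With a fixed penalty $\lambda>0$ and time steps $\tau_k>0$, the linearized ADMM reads
\begin{equation}\label{eq:admm}
\begin{aligned}
d^{k+1}&=\arg\min_d\;\frac\lambda2\|Kd-g^k+b^k\|^2+\frac12\|d-d^k+\tau_k\nabla D(d^k)\|^2,\\
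g^{k+1}&=\arg\min_g\;\frac\lambda2\|g-Kd^{k+1}-b^k\|^2+\tau_kh(g),\\
b^{k+1}&=\frac{\tau_{k+1}}{\tau_k}\,(b^k+Kd^{k+1}-g^{k+1}).
\end{aligned}
\end{equation}
For constant $\tau_k$ this is the scheme of \cite{MBSC}, with two misprints corrected according to the appendix of that paper. The factor in the last line is the usual rescaling of a scaled multiplier. In terms of $y^k=\lambda b^k/\tau_k$ and the residual $r^k=Kd^{k+1}-g^k$, the scheme is equivalent to
\begin{align}
0&=d^{k+1}-d^k+\tau_k\nabla D(d^k)+K^T(\tau_ky^k+\lambda r^k),\label{eq:opt1}\\
y^{k+1}&=y^k+\frac\lambda{\tau_k}(Kd^{k+1}-g^{k+1})\in\partial h(g^{k+1}).\label{eq:opt2}
\end{align}
We assume that $y^0\in\partial h(g^0)$, which any initialization satisfies after one iteration, and that
\begin{equation}\label{eq:steps}
(\tau_k)\text{ is nonincreasing},\qquad \tau_0\le\min\Big\{\frac1{2L},\frac\mu2\Big\}.
\end{equation}
Put $\kappa=1+\lambda\|K\|^2$ and
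\[
\Delta=\min_c\Big\{E(c)+\frac1{2\mu}\|d^0-c\|^2+\frac\lambda{2\mu}\|g^0-Kc\|^2\Big\}-\inf E+\frac{2M^2\tau_0^2}{\lambda\mu}.
\]

\begin{thm}\label{thm:main}
For every $K$, every $\lambda>0$ and every $N\ge1$, the iterates of \eqref{eq:admm} satisfy
\begin{equation}\label{eq:main}
\sum_{k=0}^{N-1}\Big(\frac{\tau_k}{32\kappa}\,\G(d^k)^2+\frac{\lambda}{4\mu}\|Kd^{k+1}-g^k\|^2\Big)\le\Delta+\frac{6M^2}{\lambda\mu^2}\sum_{k=0}^{N-1}\tau_k^3 .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:A}. If $D$ is convex, $\tau_k$ is constant and a minimizer exists, we may multiply \eqref{eq:main} by $\mu$ and let $\mu\to\infty$. The last term disappears, and we recover the summability of $\|r^k\|^2$ proved in \cite{MBSC}. For nonconvex $D$, a constant step of order $N^{-1/3}$ still gives $\frac1N\sum_{k<N}\|r^k\|^2\le C/N$. It also gives the following complexity.

\begin{cor}\label{cor}
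Let $\ell>0$, $K\ne0$, $\mu=1/(4\ell)$, $\lambda=\|K\|^{-2}$, $g^0=Kd^0$ and
\[
\tau_k\equiv\tau=\min\Big\{\frac1{2L},\ \frac\mu2,\ \frac{\mu\varepsilon}{28M\|K\|}\Big\}.
\]
Then $\Delta\le E(d^0)-\inf E+\mu\varepsilon^2$, and $\frac1N\sum_{k<N}\G(d^k)^2\le\varepsilon^2$ as soon as
\[
N\ge\frac{128\Delta}{\tau\varepsilon^2}=O\Big(\Delta\Big(\frac{L+\ell}{\varepsilon^2}+\frac{\ell M\|K\|}{\varepsilon^3}\Big)\Big).
\]
\end{cor}
\begin{proof}
For the bound on $\Delta$, take $c=d^0$. Since $\kappa=2$, inequality \eqref{eq:main} bounds the mean by $64\Delta/(\tau N)+384M^2\|K\|^2\tau^2/\mu^2$. Each term is at most $\varepsilon^2/2$.
\end{proof}

For TV we have $\|K\|^2\le8$ and $M^2=\alpha^2nm$, while $\ell$ and $L$ bound the curvature at a single pixel. The iteration count for a given accuracy per pixel therefore depends on the initial energy gap per pixel, but not on the image size.

With decreasing steps, the accuracy need not be fixed in advance and the method converges. In the next theorem, $C$ may depend on the problem and the run, but not on $k$ or $N$.

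\begin{thm}\label{thm:conv}
Suppose that $\sum_k\tau_k=\infty$ and that $(d^k)$ is bounded. Boundedness is automatic if $E$ is coercive and $\sum_k\tau_k^3<\infty$.
\begin{enumerate}
\item[(i)] If $\tau_k=\tau_0(k+1)^{-1/3}$, then for each $N\ge1$ some $k\in[N,2N)$ satisfies $\G(d^k)^2\le Ck^{-2/3}$ and $\|r^k\|^2\le C/k$.
\item[(ii)] If $\sum_k\tau_k^3<\infty$, or if $E$ is semialgebraic and $\tau_k\to0$, then $E(d^k)$ converges, $\G(d^k)\to0$, and every cluster point of $(d^k)$ is critical.
\item[(iii)] If $E$ is semialgebraic and $\sum_k\tau_k^2<\infty$, then $d^k$ converges to a critical point.
\item[(iv)] Let $E$ be semialgebraic and $\tau_k=\tau_0(k+1)^{-\gamma}$ with $0<\gamma<1$. Let $\theta\in[1/2,1)$ be an exponent for \eqref{eq:loj} at all cluster points. Then for every $k\ge1$,
\[
\G(d^k)^2\le Ck^{-\rho},\qquad\|r^k\|^2\le Ck^{-2\gamma},\qquad \rho=\min\Big\{\frac\gamma\theta,\frac{1-\gamma}{2\theta-1}\Big\},
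\]
where the second entry of the minimum is $+\infty$ if $\theta=1/2$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:B}. For $1/2<\gamma<1$ we have $\gamma+\rho>1$, whatever the value of $\theta$. Hence, for every coercive semialgebraic energy \eqref{eq:energy}, the iterates converge to a critical point and
\[
\tau_k\,\G(d^k)^2+\|Kd^{k+1}-g^k\|^2=o(1/k).
\]
This is the nonconvex counterpart of \cite[Theorem 3.1]{MBSC}, with $\G^2$ in place of the Bregman distances.

The order $\varepsilon^{-3}$ is the best we know for any first-order method on \eqref{eq:energy} in the measure $\G$. Methods with inner loops reach it up to logarithms \cite{DP,TJNO}. It was recently identified as the optimal order for the larger class of smooth nonconvex-concave saddle point problems \cite{PZL,WGY}. There it is also attained by a single-loop method with a moving proximal centre and a dual regularization tuned to $\varepsilon$ \cite{ZXS}. Corollary~\ref{cor} shows that plain ADMM needs none of these devices, and Theorem~\ref{thm:conv}(i) attains the order with no parameter depending on $\varepsilon$ or $M$.

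The $O(\varepsilon^{-5/2})$ bound of \cite{LDHC}, for an accelerated and regularized Lagrangian method, concerns KKT residuals. These can equal $\varepsilon$ at a point where $\G$ is of order $\sqrt\varepsilon$: take $D=0$, $h=|\cdot|$, $K=d=\sqrt\varepsilon$ and $g=y=0$. Convergence of the whole sequence is known for methods that smooth the regularizer \cite{Tao,XLP}. In \eqref{eq:admm} the regularizer is not smoothed.

\section{Worst-Case Examples}
Two exactly solvable problems show that both terms on the right of \eqref{eq:main} are needed.

\begin{prop}\label{prop}
Let $\lambda,M,\mu>0$, $\ell=L=1/(4\mu)$ and $\tau_k\equiv\tau\le\mu/4$.
\begin{enumerate}
\item[(a)] For every $K\in\mathbb R$, $N\ge1$ and $\Delta_0>0$ there is a one-dimensional problem and a run with $E(d^0)-\min E\le\Delta_0$ and
\[
\G(d^k)^2=\frac{\Delta_0}{N\tau/\kappa+5\mu}\qquad(0\le k\le N).
\]
\item[(b)] There is a coercive semialgebraic problem in $\mathbb R^2$ with $h=M\|\cdot\|_2$, $\lambda\|K\|^2=\tau\ell$ and a single critical point, and a run with
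\[
\G(d^k)^2=\frac{M^2\tau^2}{\kappa\lambda\mu^2},\qquad\|r^k\|^2=\frac{M^2\tau^3}{4\kappa\lambda^2\mu}\qquad\text{for all }k.
\]
Here $\kappa\le17/16$ and $\Delta\le 5M^2\tau^2/(2\lambda\mu)$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $s^2=\Delta_0/(N\tau/\kappa+5\mu)$ with $s>0$. Take $h=0$, $g^0=Kd^0$ and $y^0=0$. Let $D(d)=\ell d^2/2$ for $|d|\le s/\ell$ and $D(d)=s|d|-s^2/(2\ell)$ otherwise. The scheme becomes $d^{k+1}=d^k-(\tau/\kappa)D'(d^k)$. Starting at $d^0=s(N\tau/\kappa+5\mu)$, we have $d^k\ge s/\ell+\mu s$ for $k\le N$, so $\G(d^k)=s$. Also $E(d^0)\le sd^0=\Delta_0$.

(b) Identify $\mathbb R^2$ with $\mathbb C$. Let $K=\sigma I$ with $\sigma=\sqrt{\tau\ell/\lambda}$, so that $\kappa=1+\tau\ell$. Put
\[
q=\frac{\tau\ell}{\kappa},\qquad R=\frac{M\tau}{\sqrt{\lambda\kappa}},\qquad D(d)=\ell\max\{|d|-R,0\}^2-\frac\ell2|d|^2 .
\]
Then $\nabla D(d)=\ell(d-2\Pi d)$, where $\Pi$ is the projection onto the disc of radius $R$. Reflections are nonexpansive, so \eqref{eq:curv} holds. The radial derivative of $E$ is at least $\sigma M-\ell R=\sigma M(1-\sqrt q)>0$. Thus $E$ is coercive and $0$ is its only critical point.

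Choose $\zeta$ with $|\zeta|=1$ and $\zeta+\bar\zeta=2-q$, so that $|\zeta-1|^2=q$. Define
\[
g^k=0,\qquad y^k=M\zeta^k,\qquad d^k=\frac{\tau}{\lambda\sigma}M(\zeta^k-\zeta^{k-1}).
\]
Then \eqref{eq:opt2} holds, $|d^k|=R$ and $\nabla D(d^k)=-\ell d^k$. Equation \eqref{eq:opt1} reduces to $\kappa(d^{k+1}-d^k)+\sigma\tau y^k=0$. It holds because $d^{k+1}-d^k=-\tau qy^k/(\lambda\sigma)$ and $\kappa q=\lambda\sigma^2$. So these are the iterates.

Since $q\le1/16$, we have $R=4\mu\sigma M\sqrt q\le\mu\sigma M$, and hence $\prox_{\mu E}(d^k)=0$. This gives $\G(d^k)=R/\mu$, and $|r^k|=\sigma R$. The bound on $\Delta$ follows by taking $c=0$.
\end{proof}

For fixed $\lambda$, part (b) forces $\tau=O(\varepsilon)$ if the accuracy $\varepsilon$ is to be guaranteed. Part (a) then forces $N=\Omega(\varepsilon^{-3})$. The exponent in Corollary~\ref{cor} is therefore exact for constant steps $\tau\le\mu/4$. Part (b) also shows that convergence can fail for constant steps, so the steps in Theorem~\ref{thm:conv} have to decrease.

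They must not decrease too quickly. In example (a) with $K=1$ and varying parameters, the iterates travel a distance of at most $s\sum_k\tau_k/(1+\lambda_k)$. If this sum is finite and $d^0$ is large, they converge to a noncritical point while the increments and residuals tend to zero. This applies to summable time steps, and to the geometrically growing penalty used in the experiments of \cite{MBSC}.

\section{Conclusions \& Outlook}
Linearized ADMM needs neither a convex data term nor a surjective operator. With a constant step it has complexity $\Theta(\varepsilon^{-3})$ in the Moreau envelope measure, and with suitably decreasing steps it converges on coercive semialgebraic energies. Two questions remain open here. Our lower bound concerns constant steps only, not all schedules or all algorithms. We also do not know whether square summability in Theorem~\ref{thm:conv}(iii) can be weakened.

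\begin{thebibliography}{99}
\bibitem{MBSC} M.~Moeller, M.~Benning, C.~Sch\"onlieb, and D.~Cremers, ``Variational depth from focus reconstruction,'' arXiv:1408.0173, 2014.
\bibitem{Condat} L.~Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{J. Optim. Theory Appl.}, vol.~158, 2013.
\bibitem{Vu} B.~C. V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \emph{Adv. Comput. Math.}, vol.~38, 2013.
\bibitem{CP} A.~Chambolle and T.~Pock, ``On the ergodic convergence rates of a first-order primal-dual algorithm,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{LiPong} G.~Li and T.~K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{BotNguyen} R.~I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates,'' \emph{Math. Oper. Res.}, vol.~45, 2020.
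\bibitem{Lin} H.~Lin, J.~Yang, S.~Chen, and S.~Ma, ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.
\bibitem{AS} F.~Atenas and M.~Solodov, ``Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity,'' arXiv:2611.35197, 2026.
\bibitem{DP} D.~Drusvyatskiy and C.~Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, vol.~178, 2019.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, 2019.
\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis, ``The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol.~17, 2007.
\bibitem{TJNO} K.~Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh, ``Efficient algorithms for smooth minimax optimization,'' in \emph{NeurIPS}, 2019.
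\bibitem{PZL} S.~Pan, T.~Zheng, and J.~Li, ``Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization,'' arXiv:2609.14235, 2026.
\bibitem{WGY} Q.~Wu, Z.~Gu, and J.~Yang, ``Lower bounds for nonconvex-concave minimax optimization,'' arXiv:2609.14233, 2026.
\bibitem{ZXS} M.~Zhang, Z.~Xu, and A.~M.-C. So, ``A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization,'' arXiv:2609.17973, 2026.
\bibitem{LDHC} L.~Li, K.~Deng, J.~Hu, and C.~Cui, ``Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization,'' arXiv:2611.40934, 2026.
\bibitem{Tao} M.~Tao, ``Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework,'' arXiv:2609.28306, 2026.
\bibitem{XLP} J.~Xu, G.~Li, and T.~K. Pong, ``Kurdyka--\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods,'' arXiv:2610.26263, 2026.
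\bibitem{ZL} J.~Zhang and Z.-Q. Luo, ``A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
\bibitem{LMQ} X.~Li, A.~Milzarek, and J.~Qiu, ``Convergence of random reshuffling under the Kurdyka--\L ojasiewicz inequality,'' \emph{SIAM J. Optim.}, vol.~33, 2023.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:A}
We start from the standard primal-dual inequality of the convex theory \cite{CP,MBSC} and apply it at a moving comparison point. Averaged centres are part of the algorithm in \cite{ZL}. Here they occur only in the analysis.

Let $Y=\operatorname{dom}h^*$. This set lies in the ball of radius $M$ and contains every $y^k$. For $w\in Y$ put $\Lag(c,w)=D(c)+\langle w,Kc\rangle-h^*(w)$, so that $\sup_{w\in Y}\Lag(c,w)=E(c)$. Define
\begin{gather*}
\beta_k=\frac{\tau_k}{\mu}\le\frac12,\qquad \eta_k=\frac{2M^2\tau_k^2}{\lambda\mu},\qquad Q_k(w)=\frac{\tau_k^2}{2\lambda\mu}\|y^k-w\|^2,\\
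P_k(c)=\frac1{2\mu}\big(\|d^k-c\|^2+\lambda\|g^k-Kc\|^2\big),\qquad F_k=E+P_k,\\
W_k(c)=P_k(c)+\sup_{w\in Y}\big\{\Lag(c,w)+Q_k(w)\big\}.
\end{gather*}
Note that $Q_k$ is added inside the supremum, whereas dual smoothing would subtract it. Since $0\le Q_k\le\eta_k$ on $Y$,
\begin{equation}\label{eq:sandwich}
F_k\le W_k\le F_k+\eta_k .
\end{equation}
Because $\mu\ell\le1/4$, the function $D+P_k$ is convex. Hence $\Lag(\cdot,w)+P_k$ and $W_k$ are convex.

\begin{lem}\label{lem:step}
For any point $c$, let $c'=(1-\beta_k)c+\beta_kd^{k+1}$. Then
\[
W_{k+1}(c')\le W_k(c)-\frac{\beta_k}4P_k(c)-\frac\lambda{4\mu}\|r^k\|^2+2\beta_k\eta_k .
\]
\end{lem}
\begin{proof}
We drop the index $k$ and mark $k+1$ by a plus sign. Fix $w\in Y$. By \eqref{eq:opt2}, $\tau y+\lambda r=\tau y^++\lambda(g^+-g)$. The inner product of \eqref{eq:opt1} with $d^+-c$ therefore gives
\[
0=\langle d^+-d,d^+-c\rangle+\tau\langle\nabla D(d),d^+-c\rangle+\tau\langle y^+,Kd^+-Kc\rangle+\lambda\langle g^+-g,Kd^+-Kc\rangle .
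\]
By \eqref{eq:curv},
\[
\langle\nabla D(d),d^+-c\rangle\ge D(d^+)-D(c)-\frac L2\|d^+-d\|^2-\frac\ell2\|d-c\|^2 .
\]
We have $Kd^+=g^++\frac\tau\lambda(y^+-y)$, $y^+\in\partial h(g^+)$ and $h(g^+)\ge\langle w,g^+\rangle-h^*(w)$. These yield
\begin{align*}
\langle y^+,Kd^+-Kc\rangle&=\langle y^+,g^+-Kc\rangle+\langle w,Kd^+-g^+\rangle+\frac\tau\lambda\langle y^+-y,y^+-w\rangle\\
&\ge\langle w,Kd^+\rangle-h^*(w)-h(Kc)+\frac\tau\lambda\langle y^+-y,y^+-w\rangle,\\
\lambda\langle g^+-g,Kd^+-Kc\rangle&=\lambda\langle g^+-g,g^+-Kc\rangle+\tau\langle g^+-g,y^+-y\rangle .
\end{align*}
Apply $2\langle u^+-u,u^+-v\rangle=\|u^+-v\|^2-\|u-v\|^2+\|u^+-u\|^2$ to the variables $d$, $g$ and $y$. Since $r=(g^+-g)+\frac\tau\lambda(y^+-y)$, the increments of $g$ and $y$ combine to $\frac\lambda2\|r\|^2$. Now divide by $\mu$ and use $\tau^+\le\tau$, $\tau L\le1/2$ and $\frac\ell2\|d-c\|^2\le\frac14P(c)$. We obtain
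\begin{equation}\label{eq:basic}
P^+(c)+Q^+(w)+\beta\Lag(d^+,w)+\frac1{4\mu}\|d^+-d\|^2+\frac\lambda{2\mu}\|r\|^2\le P(c)+Q(w)+\beta E(c)+\frac\beta4P(c).
\end{equation}

Next, $P^+(d^+)=\frac{\tau^2}{2\lambda\mu}\|y^+-y\|^2\le\eta$. Convexity of $\Lag(\cdot,w)+P^+$ thus gives
\begin{equation}\label{eq:jensen}
\Lag(c',w)+P^+(c')\le(1-\beta)\big(\Lag(c,w)+P^+(c)\big)+\beta\Lag(d^+,w)+\beta\eta .
\end{equation}
Monotonicity of $\partial h$ gives $\langle g^+-g,y^+-y\rangle\ge0$, and hence $\|g^+-g\|\le\|r\|$. Therefore $P(c)\le2P^+(c)+\frac1\mu(\|d^+-d\|^2+\lambda\|r\|^2)$. As $\beta\le1/2$, this implies
\begin{equation}\label{eq:shift}
\frac\beta2P(c)\le\beta P^+(c)+\frac1{4\mu}\big(\|d^+-d\|^2+\lambda\|r\|^2\big).
\end{equation}
Adding \eqref{eq:basic}, \eqref{eq:jensen} and \eqref{eq:shift}, we find
\begin{align*}
\Lag(c',w)+P^+(c')+Q^+(w)\le{}&(1-\beta)\big[\Lag(c,w)+P(c)+Q(w)\big]+\beta\big[F(c)+Q(w)\big]\\
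&-\frac\beta4P(c)-\frac\lambda{4\mu}\|r\|^2+\beta\eta .
\end{align*}
The first bracket is at most $W(c)$. The second is at most $W(c)+\eta$ by \eqref{eq:sandwich}. Taking the supremum over $w$ proves the lemma.
\end{proof}

Let $p^k$ be the minimizer of $F_k$. Define comparison points by
\[
c^0=p^0,\qquad \tilde c^k=(1-\beta_k)c^k+\beta_kp^k,\qquad c^{k+1}=(1-\beta_k)\tilde c^k+\beta_kd^{k+1},
\]
and put
\[
V_k=W_k(c^k),\qquad\Gamma_k=F_k(c^k)-F_k(p^k),\qquad\Theta_k=\Gamma_k+P_k(p^k)=F_k(c^k)-E(p^k).
\]

\begin{lem}\label{lem:descent}
For all $k\ge0$,
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\frac{\beta_k}8\Theta_k-\frac\lambda{4\mu}\|r^k\|^2+3\beta_k\eta_k
\qquad\text{and}\qquad \G(d^k)^2\le\frac{4\kappa}\mu\Theta_k .
\end{equation}
\end{lem}
\begin{proof}
Write $\|v\|_\lambda^2=\|v\|^2+\lambda\|Kv\|^2$. The function $F_k-\frac3{8\mu}\|\cdot\|_\lambda^2$ is convex, so
\begin{equation}\label{eq:growth}
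\|c^k-p^k\|_\lambda^2\le\frac{8\mu}3\Gamma_k .
\end{equation}
Consequently
\[
P_k(p^k)\le2P_k(\tilde c^k)+\frac1\mu\|\tilde c^k-p^k\|_\lambda^2\le2P_k(\tilde c^k)+\frac83\Gamma_k .
\]
Convexity of $W_k$ and \eqref{eq:sandwich} give $W_k(\tilde c^k)\le V_k-\beta_k\Gamma_k+\beta_k\eta_k$. Lemma~\ref{lem:step} with $c=\tilde c^k$ now yields
\[
V_{k+1}\le V_k-\beta_k\Big(\frac23\Gamma_k+\frac18P_k(p^k)\Big)-\frac\lambda{4\mu}\|r^k\|^2+3\beta_k\eta_k,
\]
which implies the first claim.

The optimality condition for $p^k$ is
\begin{equation}\label{eq:xi}
\xi^k:=\frac1\mu\big(d^k-p^k+\lambda K^T(g^k-Kp^k)\big)\in\partial E(p^k).
\end{equation}
Hence $p^k=\prox_{\mu E}(p^k+\mu\xi^k)$. The proximal map is Lipschitz with constant $(1-\mu\ell)^{-1}\le4/3$, so by Cauchy--Schwarz
\[
\mu\G(d^k)\le\|d^k-p^k\|+\frac43\lambda\|K\|\,\|g^k-Kp^k\|\le\frac43\sqrt{2\kappa\mu P_k(p^k)} .
\]
This proves the second claim.
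\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:descent},
\begin{equation}\label{eq:onestep}
\frac{\tau_k}{32\kappa}\G(d^k)^2+\frac\lambda{4\mu}\|r^k\|^2\le V_k-V_{k+1}+\frac{6M^2\tau_k^3}{\lambda\mu^2}.
\end{equation}
Sum over $k<N$. By \eqref{eq:sandwich}, $V_N\ge\inf E$ and $V_0\le\min F_0+\eta_0=\inf E+\Delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:B}
Parts (iii) and (iv) follow the pattern of \L ojasiewicz arguments for descent with errors, as in \cite{LMQ}. We give them in full. The constant $C$ may change from line to line.

\paragraph{Boundedness and part (i).}
If $\sum_k\tau_k^3<\infty$, then $E(c^k)+P_k(c^k)\le V_k$ is bounded above by \eqref{eq:descent}. For coercive $E$, this bounds $c^k$ and then $d^k$.

From now on let $(d^k)$ be bounded. By \eqref{eq:opt2},
\begin{equation}\label{eq:feas}
\|Kd^k-g^k\|\le2M\tau_{k-1}/\lambda\qquad(k\ge1).
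\end{equation}
So $F_k(p^k)\le F_k(d^k)$ is bounded above. As $E$ is bounded below, $P_k(p^k)$, $p^k$ and $E(p^k)$ are bounded. Inserting $\Theta_k\ge V_k-\eta_k-E(p^k)$ into \eqref{eq:descent} gives
\[
V_{k+1}\le\Big(1-\frac{\beta_k}8\Big)V_k+\frac{\beta_k}8\big(E(p^k)+25\eta_k\big).
\]
Hence $V_k$ is bounded, and so is $\Theta_k$. For the steps in (i), the sum of the right side of \eqref{eq:onestep} over $N\le k<2N$ is then bounded independently of $N$. Some summand on the left is at most $C/N$, which proves (i).

\paragraph{Basic estimates.}
Put $a_k=\sqrt{\Theta_k/(8\mu)}$ and $e_k=\sqrt{3\eta_k/\mu}$. Thus $e_k$ is a constant multiple of $\tau_k$. By \eqref{eq:sandwich} and \eqref{eq:descent}--\eqref{eq:xi},
\begin{gather}
V_{k+1}\le V_k-\tau_k(a_k^2-e_k^2),\label{eq:H1}\\
\|\xi^k\|+\|d^k-p^k\|+\|g^k-Kp^k\|+\|c^k-p^k\|\le Ca_k,\qquad|V_k-E(p^k)|\le C(a_k^2+e_k^2).\label{eq:H2}
\end{gather}
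Equation \eqref{eq:opt1} can be written as
\begin{equation}\label{eq:incr}
(I+\lambda K^TK)(d^{k+1}-d^k)=-\tau_k\big(\nabla D(d^k)+K^Ty^k\big)-\lambda K^T(Kd^k-g^k).
\end{equation}
With \eqref{eq:H2}, this gives $\|d^{k+1}-d^k\|\le C(a_k+e_k)$. Since $c^{k+1}-c^k=\beta_k(p^k-c^k)+\beta_k(d^{k+1}-\tilde c^k)$, we obtain
\begin{equation}\label{eq:H3}
\|c^{k+1}-c^k\|\le C\tau_k(a_k+e_k).
\end{equation}

The next lemma turns descent over many steps into a bound for a single iterate.

\begin{lem}\label{lem:point}
For all $k$ we have $a_k^2\le C\delta_k$, where $\delta_k=\sup_{j\ge k}|V_j-V_k|+e_k^2$.
\end{lem}
\begin{proof}
Let $m>k$ be the first index with $\sum_{i=k}^{m-1}\tau_i\ge1$. This sum is at most $1+\tau_0$, so \eqref{eq:H1} gives $\sum_{i=k}^{m-1}\tau_ia_i^2\le C\delta_k$. Hence some $j\in[k,m)$ has $a_j^2\le C\delta_k$. By \eqref{eq:H3} and Cauchy--Schwarz, $\|c^j-c^k\|^2\le C\delta_k$. Then \eqref{eq:H2} shows that
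\[
\|c^k-p^j\|^2+\|\xi^j\|^2+|V_k-E(p^j)|\le C\delta_k .
\]
By \eqref{eq:growth} and $\mu\ell\le1/4$,
\[
\frac\ell2\|p^k-p^j\|^2\le\ell\|p^k-c^k\|^2+\ell\|c^k-p^j\|^2\le\frac23\Theta_k+C\delta_k .
\]
Since $E+\frac\ell2\|\cdot\|^2$ is convex and $\xi^j\in\partial E(p^j)$,
\[
\Theta_k\le V_k-E(p^k)\le V_k-E(p^j)+\|\xi^j\|\,\|p^k-p^j\|+\frac\ell2\|p^k-p^j\|^2\le\frac23\Theta_k+C\sqrt{\delta_k\Theta_k}+C\delta_k .
\]
This implies $\Theta_k\le C\delta_k$.
\end{proof}

\paragraph{Part (ii).}
We first show that $V_k$ converges. If $\sum_k\tau_k^3<\infty$, then $V_k+\sum_{i\ge k}\tau_ie_i^2$ is nonincreasing and bounded below, which suffices.

In the semialgebraic case, suppose that $\liminf V_k<\limsup V_k$. Choose $s$ strictly between them and different from the finitely many values of $E$ at critical points in the closure of $\{p^k\}$. There are infinitely many $k$ with $V_k\le s<V_{k+1}$. For these, \eqref{eq:H1} gives $a_k<e_k$ and $s-V_k\le\tau_ke_k^2$. By \eqref{eq:H2}, $\xi^k\to0$ and $E(p^k)\to s$ along these indices. The graph of $\partial E$ is closed, so a cluster point of these $p^k$ is critical and has value $s$. This is a contradiction.

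Thus $V_k\to V_*$ for some $V_*$, and Lemma~\ref{lem:point} gives $a_k\to0$. By \eqref{eq:descent} and \eqref{eq:H2}, the quantities $\G(d^k)$, $\xi^k$, $d^k-p^k$ and $d^k-c^k$ tend to zero, and $E(p^k)\to V_*$. Hence $E(d^k)\to V_*$, and every cluster point is critical.

\paragraph{Part (iii).}
Put $u_k=V_k-V_*$. The cluster points of $(d^k)$, which are also those of $(p^k)$, form a compact set of critical points with value $V_*$. Cover it by finitely many neighbourhoods on which \eqref{eq:loj} holds. For large $k$ we get $|E(p^k)-V_*|^\theta\le Ca_k$. By \eqref{eq:H2} and $2\theta\ge1$,
\begin{equation}\label{eq:KL}
|u_k|^\theta\le C(a_k+e_k).
\end{equation}
Consider only $k$ so large that this holds and $|u_k|\le1$. For $s\le1$ define
\[
\Psi_k(s)=-\int_s^1\min\{|t|^{-\theta},e_k^{-1}\}\,dt .
\]
This function is increasing and $e_k^{-1}$-Lipschitz in $s$, and nonincreasing in $k$. On $[-1,1]$ it is at least $-2/(1-\theta)$.

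If $a_k\le2e_k$, then \eqref{eq:H1} gives $\Psi_k(u_{k+1})\le\Psi_k(u_k)+\tau_ke_k$. If $a_k>2e_k$, then $u_{k+1}\le u_k-\frac34\tau_ka_k^2$. On the interval $[u_k-\frac34\tau_ka_k^2,\,u_k]$ we have $|t|^\theta\le Ca_k$ by \eqref{eq:KL}, so the integrand is at least $1/(Ca_k)$. Hence $\Psi_k(u_{k+1})\le\Psi_k(u_k)-\tau_ka_k/C$. In both cases, with $C\ge1$,
\[
\Psi_{k+1}(u_{k+1})\le\Psi_k(u_k)-\frac{\tau_ka_k}{C}+3\tau_ke_k .
\]
Since $\sum_k\tau_ke_k<\infty$, summation gives $\sum_k\tau_ka_k<\infty$. By \eqref{eq:H3}, $c^k$ converges. So does $d^k$, and the limit is critical by (ii).

\paragraph{Part (iv).}
Equations \eqref{eq:feas} and \eqref{eq:incr} give $\|r^k\|\le C\tau_{k-1}$, which is the residual bound.

Put $s_k=(k+1)^{-\rho}$. Then $e_k\le Cs_k^\theta$ and $e_k^2\le Cs_k$. Inequality \eqref{eq:KL} holds as before, since its proof used only (ii). Together with \eqref{eq:H1}, it shows that there are $B_0,\omega>0$ such that, for large $k$,
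\begin{equation}\label{eq:rec}
|u_k|\ge B_0s_k\quad\Longrightarrow\quad u_{k+1}\le u_k-\omega\tau_k|u_k|^{2\theta}.
\end{equation}
If $u_k\le-B_0s_k$ for some large $k$, then by induction the sequence stays negative and decreases from that index on. This contradicts $u_k\to0$, so $u_k>-B_0s_k$ eventually.

For the upper bound, let $\nu_k=u_k/s_k$ and $B\ge B_0$. If $\nu_k\ge B$, then \eqref{eq:rec} gives
\[
\nu_{k+1}\le\nu_k\Big(1+\frac1{k+1}\Big)^{\rho}\Big(1-\omega\tau_0B^{2\theta-1}(k+1)^{-\gamma-\rho(2\theta-1)}\Big).
\]
If $\theta>1/2$, then $\gamma+\rho(2\theta-1)\le1$, and we choose $B$ large. If $\theta=1/2$, this exponent equals $\gamma<1$. In either case $\nu_{k+1}\le\nu_k$ for large $k$. If instead $\nu_k<B$, then \eqref{eq:H1} gives $\nu_{k+1}\le(Bs_k+\tau_ke_k^2)/s_{k+1}\le2B$ for large $k$. Thus $\nu_k$ is bounded above.

We have shown that $|u_k|\le Cs_k$, and hence $\delta_k\le Cs_k$. Lemma~\ref{lem:point} and \eqref{eq:descent} now give $\G(d^k)^2\le Ck^{-\rho}$. \qed

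\end{document}
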